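# The Offline–Online Trade-off in Real-Time Value at Risk Estimation: Minimax Error via Stress Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time Value at Risk (VaR) can be computed from portfolio valuations made offline, before the market moves, or online, afterwards. We determine what the two budgets can achieve together when nothing is assumed about the portfolio. For high-dimensional geometric Brownian motion, we find the minimax conditional coverage error up to logarithmic factors for offline budgets $d^\gamma$, where $d$ is the number of assets and $\gamma$ is not an integer. We also find its exact exponent for all superpolynomial, subexponential offline budgets. Both results hold for every online budget and exhibit a phase transition. Above an explicit online budget, offline simulation does not improve the Monte Carlo rate. Below it, the two budgets together beat either one alone by a power of the error. The optimal estimator values the portfolio under exaggerated versions of the observed market move and extrapolates back with signed weights. For general market models, we characterize the trade-off by a three-term decomposition of the transition kernel.

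## 1. Introduction

A risk desk has hours of computing time before the market moves and only minutes afterwards. The offline-simulation-online-estimation (OSOA) approach uses the hours to learn risk as a function of the market state, and the minutes to evaluate that function (Hong and Jiang, 2019; Jiang et al., 2020).

Wang et al. (2026) apply this approach to VaR, with three goals: accuracy, timeliness and reliability. Motivated by high-dimensional risk factors and nonlinear losses, they combine a quantile regression forest (QRF) with conformal calibration. They prove consistency, finite-sample marginal coverage and asymptotic conditional coverage. Their limits hold in fixed dimension and come with no rate. This leaves open how reliable a VaR estimate can be, given the current market state, with $n$ valuations in advance and only $m$ in real time.

We answer this question for their market model. Let $d$ assets follow a geometric Brownian motion, let $u$ be the monitoring time and $\tau$ the risk horizon, and put $\rho=\sqrt{u/\tau}$. Suppose $n=d^\gamma$ with $k-1<\gamma<k$ for an integer $k$. For large $d$ and every $m\ge1$, the minimax conditional coverage error is

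$$
\frac1{\sqrt m}\exp\left\{-\int_\rho^1\left(\frac{k^2}{r^2}-\frac{4\log^2m}{\pi^2(1-r^2)^2}\right)_+^{1/2}dr\right\},\tag{1}
$$

up to factors polynomial in $k$. These factors are at most polylogarithmic in the error, and they do not depend on $d$ or $m$.

The paper makes four contributions.

1. We prove (1), with a lower bound that covers all adaptive and randomized procedures (Theorem 3). The integral is positive exactly when
$$\log m<\frac{\pi k}{2}\,\frac{\tau-u}{\sqrt{u\tau}}.$$
This is the range in which offline simulation improves on online Monte Carlo.

2. We construct an explicit estimator that attains (1) for every portfolio and for all confidence levels at once (Theorem 1). With no online valuations, it reaches error $\varepsilon$ from $d^{O(\log(1/\varepsilon))}$ offline valuations.

3. We show that the usual methods fall short (Proposition 1). A QRF with response-independent splits needs $e^{\Omega(d)}$ valuations even for losses linear in the log prices, with or without conformal calibration. If the online scenarios come from the true conditional law, combining the budgets gains at most a constant factor, whatever control variate is learned offline.

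4. For every market model with atomless transitions, we characterize the two-budget minimax error (Theorem 4). The characterization is within an absolute constant for loss probabilities. For VaR, it is within a factor of the order of the number of bits in the reported loss.

### 1.1. Literature Review

Three bodies of work bear on these results.

**Online risk monitoring.** Jiang et al. (2020) estimate conditional loss probabilities by logistic regression. Barrera et al. (2022) bound the error of learning conditional VaR relative to a hypothesis class. Likelihood ratio recycling (Feng and Staum, 2017; Zhang et al., 2022) needs no such class and converges at rate $n^{-1/2}$. However, when scenarios are drawn from their marginal law, its weights have second moment $(1-\rho^2)^{-d}$ in the model above. Nested simulation addresses the separate cost of the inner expectation (Giles and Haji-Ali, 2019). Pla et al. (2026) study separate offline and query-time budgets for contextual Markov decision processes, where they leave the full trade-off open. We know of no earlier determination of such a trade-off for risk measurement.

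**Conditional coverage.** Conformalized quantile regression guarantees marginal coverage (Romano et al., 2019). Informative conditional guarantees are impossible when the joint law is arbitrary and unknown (Barber et al., 2021). In simulation the market dynamics are known and only the portfolio is a black box, and our guarantees use this knowledge.

**Minimax estimation and extrapolation.** Learning the low-degree part of a function goes back to Linial et al. (1993). Errors that fall in steps at $n\approx d^k$ are familiar from kernel regression (Ghorbani et al., 2021). Donoho (1994) and Juditsky and Nemirovski (2018) prove near-optimality of linear estimators by duality. Moitra and Saks (2013) and Polyanskiy et al. (2017) solve a bias–variance program for population recovery by complex analysis. We borrow these ideas, along with the van Trees method (Gill and Levit, 1995). The new elements are the interaction of the two budgets and the solution of the extremal problem it produces.

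Section 2 defines the problem. Sections 3 and 4 construct the estimators, and Section 5 proves the bounds. Section 6 evaluates the trade-off in an example, and Section 7 lists what remains open.

## 2. Problem Formulation

Let $X,Z\in\mathbb R^\nu$ be the risk factors at times $u$ and $\tau$, where $0<u<\tau$. Write $P$ for the law of $X$ and $K(x,\cdot)$ for the law of $Z$ given $X=x$. Both are known. A *portfolio* is an unknown Borel function $\ell:\mathbb R^\nu\to\mathbb R$. Its loss $\ell(Z)$ has conditional distribution function

$$F(y\mid x)=K(x,\{\ell\le y\}).$$

A *valuation* returns $\ell(z)$ at a chosen scenario $z$. As in Wang et al. (2026), valuations are treated as exact. Our budgets count valuations and do not count other arithmetic.

For $n\ge1$ and $m\ge0$, an *$(n,m)$-procedure* makes $n$ valuations, observes $X$, makes $m$ more, and reports $\hat v\in[-\infty,\infty]$. Each choice may depend measurably on everything seen so far and on an independent random seed. The case $m=0$ is OSOA.

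The *conditional coverage error* $e_\alpha$ is the distance from $\alpha\in(0,1)$ to the interval $[F(\hat v-\mid X),F(\hat v\mid X)]$. For continuous losses it equals $|F(\hat v\mid X)-\alpha|$. We study

$$R_\alpha(n,m)=\inf_{\text{procedures}}\ \sup_\ell\ \|e_\alpha\|_2,$$

where $\|\cdot\|_2$ is the root mean square over $X$ and the simulation. Throughout, $\beta=\min\{\alpha,1-\alpha\}$.

**Assumption 1.** Every $K(x,\cdot)$ is atomless.

This is all that the general results need. The explicit formula uses the following special case.

**Assumption 2.** After one-to-one changes of coordinates, $X\sim N(0,I_\nu)$ and
$$Z_i=\rho_iX_i+\sqrt{1-\rho_i^2}\,\epsilon_i,$$
where $\epsilon\sim N(0,I_\nu)$ is independent of $X$. Moreover, $\rho_1=\dots=\rho_d=\rho\in(0,1)$, and $0\le\rho_i\le\rho$ for $i>d$.

Thus $\rho$ is the largest canonical correlation. Consider a nondegenerate geometric Brownian motion driven by a standard Brownian motion $\mathbf W$. It satisfies Assumption 2 with $X=\mathbf W(u)/\sqrt u$, $Z=\mathbf W(\tau)/\sqrt\tau$, $\nu=d$ and $\rho=\sqrt{u/\tau}$. This holds for all drifts, volatilities and cross-asset correlations. Adding the running averages of the log prices gives an example with $\nu=2d$ and a different $\rho$.

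## 3. The Signed-Weight Estimator

The estimator has two ingredients. The first is a probability measure $q$ together with a function $a\in L^2(P\otimes q)$. The second is a conditional law, given $X$, for a square-integrable weight $V$ and a scenario $Z'$. Both $a$ and $V$ may be negative.

1. **Offline stage.** Draw $Z^1,\dots,Z^n$ independently from $q$, and value the portfolio at each.

2. **Online stage.** Given $X=x$, draw $m$ independent copies $(V_j,Z'_j)$ and value the portfolio at each $Z'_j$. Form
$$\hat F(y\mid x)=\frac1n\sum_{i=1}^na(x,Z^i)\mathbf 1\{\ell(Z^i)\le y\}+\frac1m\sum_{j=1}^mV_j\mathbf 1\{\ell(Z'_j)\le y\},$$
and report $\hat v_\alpha=\inf\{y:\hat F(y\mid x)\ge\alpha\}$, with $\inf\emptyset=\infty$.

When $m=0$, we take $V=0$ and omit all online terms. The part of $K$ that neither stage simulates is the signed kernel

$$B(x,U)=K(x,U)-\int_Ua(x,z)\,q(dz)-\mathbb E[V\mathbf 1\{Z'\in U\}\mid X=x].$$

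Kernels act on functions by $Bf(x)=\int f(z)B(x,dz)$. Likelihood ratio recycling is the case $V=0$, $B=0$. Plain online Monte Carlo is the case $a=0$, $V=1$, $B=0$.

## 4. The Stress-Extrapolation Estimator

We now choose the ingredients under Assumption 2. For $k>0$ and $\lambda\ge0$, define

$$I_\rho(k,\lambda)=\int_\rho^1\left(\frac{k^2}{r^2}-\frac{4\lambda^2}{(1-r^2)^2}\right)_+^{1/2}dr,\qquad \mathcal E_\rho(k,\lambda)=\frac{\pi\lambda}2+I_\rho(k,\lambda).$$

Given the online budget, we always take $\lambda=\pi^{-1}\log\max\{m,1\}$. Then (1) equals $e^{-\mathcal E_\rho}$.

Put $J(r)=2r/(1+r^2)$ and $b=k/\sqrt{k^2+\lambda^2}$. We have $I_\rho>0$ exactly when $J(\rho)<b$, that is, when $\lambda<k(1-\rho^2)/(2\rho)$. In that case

$$\mathcal E_\rho=k\operatorname{artanh}t+\lambda\arctan\frac{\lambda}{kt},\qquad t=\sqrt{1-J(\rho)^2/b^2}.\tag{2}$$

Indeed, both sides have the same derivative in $\rho$, and both tend to $\pi\lambda/2$ as $J(\rho)\uparrow b$.

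Differentiating (2) gives $\partial_\lambda\mathcal E_\rho=\arctan(\lambda/(kt))$. Hence $\mathcal E_\rho$ is increasing in $\lambda$. By its definition it is also nondecreasing in $k$ and homogeneous of degree one in $(k,\lambda)$. Therefore

$$\max\{k\log(1/\rho),\pi\lambda/2\}\le\mathcal E_\rho\le k\log(1/\rho)+\pi\lambda/2,\tag{3}$$

and the first inequality is strict when $\lambda>0$ and $I_\rho>0$. Since the integrand is at most $k/r$, we also have

$$0\le I_\rho-I_{\rho'}\le k\log(\rho'/\rho)\qquad(\rho\le\rho'<1).\tag{4}$$

The next lemma supplies the extrapolation weights.

**Lemma 1.** *For every integer $k\ge1$, every $\lambda\ge0$ and every $\rho\in(0,1)$, there is a signed measure $\mu$ on $[-1,1]$ with total variation $\|\mu\|\le e^{-I_\rho}$ such that*

$$\Big|\rho^j-\int r^j\mu(dr)\Big|\le e^{-\mathcal E_\rho}\qquad\text{for all integers }j\ge k.$$

*Proof.* If $I_\rho=0$, take the point mass at $\rho$. Assume now that $J(\rho)<b$.

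The function $J$ maps the unit disk conformally onto $\mathbb C\setminus\{s\in\mathbb R:|s|\ge1\}$, which is star-shaped about $0$. Hence $\varphi(\zeta)=J^{-1}(bJ(\zeta))$ is an analytic self-map of the disk with $\varphi(0)=0$. Since $J(e^{i\theta})=1/\cos\theta$, the boundary values of $\varphi$ are real on

$$\Gamma=\{e^{i\theta}:|\cos\theta|>b\}.$$

Choose $\zeta_0\in(0,1)$ with $\varphi(\zeta_0)=\rho$. Then $t=(1-\zeta_0^2)/(1+\zeta_0^2)$, so $\operatorname{artanh}t=\log(1/\zeta_0)$.

Let $\omega$ be harmonic measure on the circle seen from $\zeta_0$. The set $\Gamma$ is the preimage of the arc $|\theta|<2\arctan(\lambda/k)$ under $\zeta\mapsto\zeta^2$. Integrating the Poisson kernel at $\zeta_0^2$ over this arc gives

$$\omega(\Gamma)=\frac2\pi\arctan\frac{\lambda}{kt}.$$

Define

$$O(\zeta)=\exp\Big\{\frac{\lambda}{4}\int_\Gamma\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}\,d\theta\Big\},\qquad W(\zeta)=\Big(\frac{\zeta_0}{\zeta}\Big)^k\frac{O(\zeta)}{O(\zeta_0)}.$$

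The function $\log|O|$ is the Poisson integral of $(\pi\lambda/2)\mathbf 1_\Gamma$. By (2), $\zeta_0^k/|O(\zeta_0)|=e^{-\mathcal E_\rho}$. So almost everywhere on the circle, $|W|=e^{-I_\rho}$ on $\Gamma$ and $|W|=e^{-\mathcal E_\rho}$ off $\Gamma$.

For $j\ge k$, the function $\varphi^jW$ is bounded and analytic in the disk. The Poisson formula gives

$$\rho^j=\int_\Gamma\varphi^j\operatorname{Re}W\,d\omega+\operatorname{Re}\int_{\Gamma^c}\varphi^jW\,d\omega.$$

The last term has modulus at most $e^{-\mathcal E_\rho}$. Let $\mu$ be the image of $\mathbf 1_\Gamma\operatorname{Re}W\,d\omega$ under $\varphi$. ∎

For $r\in[-1,1]$, let $K_r$ be the Gaussian kernel of Assumption 2 with each $\rho_i$ replaced by $r\rho_i/\rho$. Then $K_\rho=K$. For $|r|>\rho$, the kernel $K_r$ generates *stress scenarios*: the observed move is amplified, and it is also reversed if $r<0$. The orthonormal Hermite polynomials satisfy

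$$K_rH_{\mathbf j}=r^{|\mathbf j|}w_{\mathbf j}H_{\mathbf j},\qquad w_{\mathbf j}=\prod_i(\rho_i/\rho)^{j_i}\in[0,1].\tag{5}$$

Fix an integer $k\ge1$, and put $\sigma=\rho^{1/(2k)}$ and $\rho'=\rho/\sigma<1$. Take $\mu$ from Lemma 1 applied at $\rho'$, and let $c_j=(\rho')^j-\int r^j\mu(dr)$. The *stress-extrapolation estimator* has the following ingredients.

- **Offline.** Take $q=N(0,I_\nu)$ and
$$a(x,z)=\sum_{|\mathbf j|<k}\sigma^{|\mathbf j|}c_{|\mathbf j|}w_{\mathbf j}H_{\mathbf j}(x)H_{\mathbf j}(z).$$
- **Online.** Draw $r$ from $|\mu|/\|\mu\|$, and then draw $Z'$ from $K_{\sigma r}(x,\cdot)$. Set $V=\|\mu\|\,(d\mu/d|\mu|)(r)$. If $\mu=0$, as happens when $m\le1$, omit this stage.

The offline stage handles the Hermite degrees below $k$. The higher degrees are too numerous to learn in advance, so the online stage handles them. A stress scenario magnifies degree $j$ by $(\sigma r/\rho)^j$, and scaling the result back down also scales down the sampling noise. The factor $\sigma$ leaves a little smoothing in the bias, which is needed to control all thresholds $y$ at once.

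## 5. Theoretical Guarantees

Constants $C,c>0$ depend only on $\rho$ and may change from line to line. We write $D_k=\binom{\nu+k-1}{k-1}$ for the number of multi-indices with $|\mathbf j|<k$.

We use one standard inequality twice. For independent real pairs $(V_i,Y_i)$,

$$\Big\|\sup_y\Big|\sum_i\big(V_i\mathbf 1\{Y_i\le y\}-\mathbb E[V_i\mathbf 1\{Y_i\le y\}]\big)\Big|\Big\|_2\le4\Big(\sum_i\mathbb EV_i^2\Big)^{1/2}.\tag{6}$$

Symmetrization contributes one factor of two. After the $Y_i$ are sorted, Doob's inequality for the random signs contributes the other.

**Lemma 2.** *For a signed-weight estimator, let $\Delta=\sup_y|\hat F(y\mid X)-F(y\mid X)|$ and $B^*=\sup_y|B(X,\{\ell\le y\})|$. Then $\sup_\alpha e_\alpha\le\Delta$, and*

$$\|\Delta\|_2\le\frac{4\|a\|_2}{\sqrt n}+\frac{4\|V\|_2}{\sqrt m}+\|B^*\|_2.$$

*Proof.* We have $\hat F<\alpha$ to the left of $\hat v_\alpha$, so $F(\hat v_\alpha-\mid X)\le\alpha+\Delta$. Right-continuity gives $F(\hat v_\alpha\mid X)\ge\alpha-\Delta$, and this is trivial if $\hat v_\alpha=\infty$. Neither step needs $\hat F$ to be monotone. For the second claim, apply (6) to each of the two sums, conditionally on $X$. ∎

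In particular, plain Monte Carlo gives $R_\alpha(n,m)\le4/\sqrt m$.

**Theorem 1.** *Under Assumption 2, for every integer $k\ge1$ and every portfolio, the stress-extrapolation estimator satisfies*

$$\big\|\sup_\alpha e_\alpha\big\|_2\le Ck\,e^{-\mathcal E_\rho(k,\lambda)}+8\sqrt{D_k/n}.$$

*Proof.* We bound the three terms in Lemma 2. By (4), $e^{-\mathcal E_{\rho'}}\le\rho^{-1/2}e^{-\mathcal E_\rho}$, so it suffices to work with $\mathcal E_{\rho'}$.

**Step 1: Sampling errors.** Since $\|\mu\|\le1$, we have $|c_j|\le2$. Orthonormality then gives $\|a\|_2\le2\sqrt{D_k}$. For $m\ge1$, we have $\|V\|_2/\sqrt m=\|\mu\|/\sqrt m\le e^{-\mathcal E_{\rho'}}$.

**Step 2: Bias for one function.** By (5), $B$ annihilates the degrees below $k$. It multiplies every other $H_{\mathbf j}$ by $\sigma^{|\mathbf j|}c_{|\mathbf j|}w_{\mathbf j}$. Gaussian hypercontractivity (Nelson, 1973) states that the multiplier $\sigma^{|\mathbf j|}$ is a contraction from $L^p$ to $L^2$ for $p=1+\sigma^2$. With Lemma 1, this gives

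$$\|Bf\|_2\le e^{-\mathcal E_{\rho'}}\|f\|_p.$$

**Step 3: Bias for all thresholds.** We use Theorem 1.1 of Christ and Kiselev (2001). If $B:L^p\to L^2$ is bounded and linear with $1\le p<2$, and the sets $U_i$ are nested, then

$$\big\|\sup_i|B(f\mathbf 1_{U_i})|\big\|_2\le\big(1-2^{-(1/p-1/2)}\big)^{-1}\|B\|_{p\to2}\|f\|_p.$$

Take $f=1$ and $U_i=\{\ell\le y_i\}$ for finitely many rational $y_i$. Monotone convergence and right-continuity extend the bound to all $y$. Finally,

$$\frac1p-\frac12\ge\frac{1-\rho^{1/k}}4\ge\frac{1-\rho}{4k}.$$

Hence $\|B^*\|_2\le Cke^{-\mathcal E_{\rho'}}$. ∎

The bound in Theorem 1, call it $\varepsilon$, does not depend on the portfolio. It therefore gives reliability without a calibration sample. The estimate $\hat v_{\alpha+\varepsilon}$ has marginal coverage at least $\alpha$. The estimate $\hat v_{\alpha+\delta}$ has conditional coverage at least $\alpha$ with probability at least $1-\varepsilon^2/\delta^2$. Both statements assume that the inflated level is below one.

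We turn to lower bounds. A *test kernel* is a function $h(x,z)=\langle\phi(x),\chi(z)\rangle$, where $\phi$ and $\chi$ are Borel maps into a Euclidean space with $|\chi|\le1$ and $0<\mathbb E|\phi(X)|^2<\infty$. Given such a representation, put

$$S^2=\mathbb E|\phi(X)|^2+n\sup_z\mathbb E\,h(X,z)^2+m\,\mathbb E\sup_zh(X,z)^2.\tag{7}$$

The order of supremum and expectation differs in the last two terms because only online scenarios can depend on $X$.

**Lemma 3.** *Under Assumption 1, every $(n,m)$-procedure and every test kernel satisfy*

$$\sup_\ell\|e_\alpha\|_2\ge\frac\beta{14}\,\frac{|\mathbb Eh(X,Z)|}{S}.$$

*The following variants also hold.*

*(a) For portfolios with at most $N$ values, subtract $3/(2N)$ from the right side.*

*(b) For the root mean square error in estimating $F(1/2\mid X)$, replace $\beta$ by $1$.*

*(c) If the online scenarios are independent draws from $K(X,\cdot)$, replace the last term of (7) by $m\,\mathbb Eh(X,Z)^2$.*

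*Proof.* We construct a random portfolio, reduce VaR to a linear functional, and apply a van Trees argument in a direction that depends on $x$.

**Step 1: A random portfolio.** Append a coordinate to $\chi$, and a zero to $\phi$, so that $|\chi|=1$. The claimed bounds are continuous under uniform limits of $\chi$. We may therefore assume that $\chi$ takes finitely many values.

Let $s=\mathbf 1_{[0,\beta/2)}-\mathbf 1_{(1-\beta/2,1]}$. For $|t|\le1$, let $G_t$ be the distribution function with density $p_t=1+ts/2$ on $[0,1]$. Draw a standard Gaussian vector $\xi$, and set

$$f_\xi(z)=\sin\langle\xi,\chi(z)\rangle,\qquad\psi=Kf_\xi(X).$$

Take a finite Borel partition on whose cells $\chi$ is constant. Given $\xi$, draw $Y_U\sim G_{f_\xi(U)}$ independently for each cell $U$, and let $\ell=Y_U$ on $U$. All these variables are independent of $X$ and of the seed.

Since $G_t$ is affine in $t$, inequality (6) gives

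$$\Big\|\sup_y|F(y\mid X)-G_\psi(y)|\Big\|_2\le4\Big(\mathbb E\sum_UK(X,U)^2\Big)^{1/2}.\tag{8}$$

The expectation on the right is the probability that two conditionally independent draws from $K(X,\cdot)$ fall in the same cell. By Assumption 1, it tends to zero along refining partitions that separate points.

**Step 2: Reduction to $\psi$.** On $[\beta/2,1-\beta/2]$ we have $G_\psi(y)=y+\beta\psi/4$. So the $\alpha$-quantile of $G_\psi$ is $\alpha-\beta\psi/4$. Let $\tilde v$ be $\hat v$ clipped to $[0,1]$, and put $\hat\psi=4(\alpha-\tilde v)/\beta$. Since $p_\psi\ge1/2$,

$$e_\alpha\ge\frac\beta8|\hat\psi-\psi|-\sup_y|F(y\mid X)-G_\psi(y)|.\tag{9}$$

**Step 3: The information inequality.** Fix $X=x$ and the seed, and let $z_1,\dots,z_{n+m}$ be the scenarios queried. Record the answer $y_i$ if $z_i$ lies in a new cell. Otherwise record an independent uniform variable. Each $z_i$ is a function of the earlier records, and $\hat\psi$ is a bounded function of all of them.

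The joint density of $\xi$ and the records is the Gaussian density times $\prod_{i\text{ new}}p_{f_\xi(z_i)}(y_i)$. Its logarithmic derivative in $\xi$ along $\phi(x)$ is

$$\Sigma=-\langle\xi,\phi(x)\rangle+\sum_{i\text{ new}}h(x,z_i)\,\frac{s(y_i)\cos\langle\xi,\chi(z_i)\rangle}{2+s(y_i)f_\xi(z_i)}.$$

Each fraction has modulus at most one. Because $\int s=0$, it has mean zero given $\xi$ and the earlier records. The terms of $\Sigma$ are therefore orthogonal. Averaging over $X$ and the seed gives

$$\mathbb E\Sigma^2\le\mathbb E|\phi(X)|^2+\sum_{i=1}^{n+m}\mathbb Eh(X,z_i)^2\le S^2,$$

because $z_1,\dots,z_n$ are independent of $X$. In case (c), each online term equals $\mathbb Eh(X,Z)^2$.

Now integrate by parts in $\xi$, and use $\mathbb E\cos\langle\xi,\chi(z)\rangle=e^{-1/2}$. This gives

$$\mathbb E[(\hat\psi-\psi)\Sigma]=\mathbb E[\partial_{\phi(X)}\psi]=e^{-1/2}\,\mathbb Eh(X,Z).$$

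By Cauchy–Schwarz, $\|\hat\psi-\psi\|_2\ge e^{-1/2}|\mathbb Eh(X,Z)|/S$. Insert this in (9), refine the partition in (8), and note that $8\sqrt e<14$. The worst portfolio has at least the average risk, which proves the main claim and (c).

For (a), round $\ell$ up to a multiple of $1/N$. This adds at most $3/(2N)$ to (8), because $p_\psi\le3/2$. For (b), take $\beta=1/2$, clip the estimate to $[0,1]$, and use $G_\psi(1/2)=1/2+\psi/8$. ∎

**Theorem 2.** *Under Assumption 2, let $k\ge1$ be an integer and $0<\eta\le1/2$. If $d\ge Ck/\eta^2$ and $n\le(d/k)^k$, then for every $m\ge0$,*

$$R_\alpha(n,m)\ge\frac{\beta\,\eta(1-\eta)^{2k}}{1260\,k^{3/2}}\,e^{-\mathcal E_\rho(k,\lambda)}.$$

*Proof.* We reduce Lemma 3 to an extremal problem in one variable and solve it with a conical Legendre function.

**Step 1: Reduction to one variable.** Let $\bar x$ be the unit vector in the direction of $(x_1,\dots,x_d)$, defined arbitrarily at zero. Put $\Theta=\langle\bar X,\bar Z\rangle$. Let $g(r)=\sum_{j\ge k}g_jr^j$ be a nonzero real polynomial, and let $G=\sum_j|g_j|$. Then $h(x,z)=g(\langle\bar x,\bar z\rangle)$ is a test kernel, with

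$$\chi(z)=\bigoplus_j\sqrt{|g_j|/G}\;\bar z^{\otimes j},\qquad\phi(x)=\bigoplus_j\operatorname{sign}(g_j)\sqrt{|g_j|G}\;\bar x^{\otimes j}.$$

Here $|\phi|=G$. Since $|g(r)|\le G|r|^k$ on $[-1,1]$ and $\bar X$ is uniform on the sphere,

$$\mathbb Eh(X,z)^2\le G^2\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le G^2(k/d)^k.$$

Lemma 3 therefore gives

$$R_\alpha(n,m)\ge\frac\beta{14}\,\frac{|\mathbb Eg(\Theta)|}{\big(2G^2+m\max_{[-1,1]}g^2\big)^{1/2}}.\tag{10}$$

By truncation, (10) also holds for power series with $G<\infty$.

**Step 2: The conical function.** For complex $|r|<1$, put

$$Q(r,\theta)=\frac{1-2r\cos\theta+r^2}{1-r^2}=\cos^2\frac\theta2\cdot\frac{1-r}{1+r}+\sin^2\frac\theta2\cdot\frac{1+r}{1-r}.$$

The second form shows that $\operatorname{Re}Q\ge(1-|r|)/2$. With $s=\frac12+i\lambda$, define the analytic function

$$f(r)=\frac1{2\pi}\int_0^{2\pi}Q(r,\theta)^{-s}e^{-ik\theta}\,d\theta.$$

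We have $|\arg Q|<\pi/2$. For real $r$, $1/Q$ is the Poisson kernel, which has mean one. Hence

$$|f(r)|\le\sqrt{\frac{2}{1-|r|}}\;e^{\pi\lambda/2}\quad(|r|<1),\qquad|f(r)|\le1\quad(-1<r<1).\tag{11}$$

Expand $Q^{-s}=(1-r^2)^s(1-re^{i\theta})^{-s}(1-re^{-i\theta})^{-s}$. The Taylor series of $f$ then starts with $(s)_kr^k/k!$, where $(s)_k=s(s+1)\cdots(s+k-1)$.

In polar coordinates $(r,\theta)$, the Poisson kernel is harmonic and its gradient has length $2Q^{-1}/(1-r^2)$. So the Laplacian of $Q^{-s}$ is $4s(s-1)(1-r^2)^{-2}Q^{-s}$. Put $\tilde\lambda=\sqrt{\lambda^2+1/4}$, so that $s(s-1)=-\tilde\lambda^2$. Taking the $k$th Fourier coefficient gives

$$\Big(r\frac d{dr}\Big)^2f=\Psi f,\qquad\Psi(r)=k^2-\frac{4\tilde\lambda^2r^2}{(1-r^2)^2}.\tag{12}$$

This equation makes every Taylor coefficient a real multiple of the leading one. After multiplying $f$ by a constant of modulus one, we may assume that its coefficients are real and that the leading one is $|(s)_k|/k!$.

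**Step 3: A lower bound on $f$.** The function $\Psi$ decreases on $(0,1)$ and has one zero $r_*$. Write a dot for $r\,d/dr$. By (12), both $f$ and $\dot f$ are positive on $(0,r_*]$.

The quantity $\dot f^2-\Psi f^2$ tends to $0$ as $r\downarrow0$, and its dot derivative is $-\dot\Psi f^2\ge0$. Thus $f'/f\ge\sqrt\Psi/r$ on $(0,r_*]$. Equivalently, $f(r)\exp I_r(k,\tilde\lambda)$ is nondecreasing there.

We compute its limit at $0$. Let $\Lambda(v)=\frac12\log(v^2+\tilde\lambda^2)$, so that

$$\int_0^k\Lambda=k\Lambda(k)-k+\tilde\lambda\arctan(k/\tilde\lambda).$$

By (2), the limit equals

$$\frac{|(s)_k|}{k!}\Big(\frac{k}{\sqrt{k^2+\tilde\lambda^2}}\Big)^ke^{-\tilde\lambda\arctan(k/\tilde\lambda)}=\frac{k^ke^{-k}}{k!}\,|(s)_k|\exp\Big(-\int_0^k\Lambda\Big).$$

Since $|s+j|^2\ge j^2+\tilde\lambda^2$ and $\Lambda$ is increasing,

$$\log|(s)_k|\ge\sum_{j=0}^{k-1}\Lambda(j)\ge\int_0^k\Lambda+\Lambda(0)-\Lambda(k)\ge\int_0^k\Lambda-\log(3k).$$

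Also $k!\le e\sqrt k\,k^ke^{-k}$. Consequently,

$$f(r)\ge\frac{\exp\{-I_r(k,\tilde\lambda)\}}{9k^{3/2}}\qquad(0<r\le r_*).\tag{13}$$

**Step 4: Choice of $g$.** Let $r_1=\min\{\rho,r_*\}$, and set

$$g(r)=e^{-\pi\lambda/2}f\big((1-\eta)r_1r/\rho\big).$$

By (11), $|g|\le e^{-\pi\lambda/2}$ on $[-1,1]$, so $m\max g^2\le1$. Apply Parseval's identity to $f$ on the circle of radius $1-\eta/2$. Together with Cauchy–Schwarz and (11), it gives

$$G^2\le\frac4\eta\sum_{j\ge0}\Big(\frac{1-\eta}{1-\eta/2}\Big)^{2j}\le\frac8{\eta^2}.$$

The denominator of the second fraction in (10) is therefore at most $5/\eta$.

If $|r-\rho|\le\eta\rho$, the argument of $f$ lies in $[(1-\eta)^2r_1,r_1]$. Moreover, $I_{r_1}(k,\tilde\lambda)=I_\rho(k,\tilde\lambda)\le I_\rho(k,\lambda)$. So (4) and (13) give

$$g(r)\ge g_*:=\frac{(1-\eta)^{2k}}{9k^{3/2}}\,e^{-\mathcal E_\rho(k,\lambda)}.$$

Finally, apply Bernstein's inequality to the averages of $X_i^2$, $Z_i^2$ and $X_iZ_i$ over $i\le d$. It gives

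$$p:=\mathbb P(|\Theta-\rho|>\eta\rho)\le6e^{-c\eta^2d}.$$

We have $\mathbb Eg(\Theta)\ge g_*-2pe^{-\pi\lambda/2}$. By (3), $g_*e^{\pi\lambda/2}\ge(\rho/4)^k/(9k^{3/2})$. Thus $\mathbb Eg(\Theta)\ge g_*/2$ once $d\ge Ck/\eta^2$. Substituting in (10) proves the theorem. ∎

The two bounds have the same exponent, which yields the main result.

**Theorem 3.** *Let Assumption 2 hold with $\rho$ fixed, $d\to\infty$ and $\nu=O(d)$.*

*(i) Let $n=\lfloor d^\gamma\rfloor$, where $k-1<\gamma<k$ for an integer $k\ge1$. For all sufficiently large $d$, simultaneously for all $m\ge0$ and $\alpha\in(0,1)$,*

$$c\beta k^{-5/2}e^{-\mathcal E_\rho(k,\lambda)}\le R_\alpha(n,m)\le Ck\,e^{-\mathcal E_\rho(k,\lambda)}.$$

*(ii) Suppose $\log n/\log d\to\infty$ and $\log n=o(d)$. Define $k_*\in(0,d/e)$ by $n=(d/k_*)^{k_*}$. For fixed $\alpha$, uniformly in $m\ge0$,*

$$\log\frac1{R_\alpha(n,m)}=(1+o(1))\,\mathcal E_\rho(k_*,\lambda).$$

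*Proof.* If $I_\rho(k,\lambda)=0$, plain Monte Carlo gives $R_\alpha\le4e^{-\mathcal E_\rho}$. Otherwise $\lambda\le Ck$, and so $\mathcal E_\rho\le Ck$ by (3). Together with Theorem 1, this shows that for every $m$,

$$n\ge e^{Ck}D_k\quad\Longrightarrow\quad R_\alpha(n,m)\le Cke^{-\mathcal E_\rho(k,\lambda)}.\tag{14}$$

For (i), note that $D_k=O(d^{k-1})$, and that $n\le(d/k)^k$ for large $d$. Apply (14), and apply Theorem 2 with $\eta=1/(2k)$.

For (ii), the hypotheses give $k_*\to\infty$ and $k_*/d\to0$. Fix $\eta\in(0,1/2]$. Theorem 2 applies with $k_+=\lceil k_*\rceil$, because $(d/k)^k$ increases on $(0,d/e)$. For $k_-=\lfloor(1-\eta)k_*\rfloor$, we have

$$\log D_{k_-}\le k_-\log\frac{e(\nu+k_-)}{k_-}=(1-\eta+o(1))\log n.$$

Since $\log n/k_*\to\infty$, (14) applies with $k_-$.

By monotonicity and homogeneity, the ratio $\mathcal E_\rho(k_\pm,\lambda)/\mathcal E_\rho(k_*,\lambda)$ lies between $1$ and $k_\pm/k_*$. The prefactors have logarithms of order $\eta k_*+o(k_*)$, while $\mathcal E_\rho(k_*,\lambda)\ge k_*\log(1/\rho)$. Let $d\to\infty$ and then $\eta\downarrow0$. ∎

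Up to the polynomial factors, the offline budget alone gives error $\rho^k$, and the online budget alone gives $m^{-1/2}$. By the strict form of (3), the combination has a larger exponent than both whenever $m>1$ and $I_\rho>0$. The next result shows that standard methods cannot attain these rates.

**Proposition 1.** *Let Assumption 2 hold.*

*(a) Consider procedures whose online scenarios are independent draws from $K(X,\cdot)$. Fix $k$ and $m$, and let $n\le(d/k)^k$. Every sequence of such procedures satisfies*

$$\liminf_{d\to\infty}\ \sup_\ell\|e_\alpha\|_2\ge\frac\beta{25}\min\{\rho^k,m^{-1/2}\}.$$

*(b) Let $m=0$, and let the offline pairs $(X^i,Z^i)$ be independent copies of $(X,Z)$. Suppose that, with everything else fixed, $\hat v$ is $3$-Lipschitz in the losses $(\ell(Z^i))_{i\le n}$ for the maximum norm. If $d\ge C$ and $n\le e^{\rho^2d/200}$, then some linear $\ell$ has $\|e_\alpha\|_2\ge\delta/3$. Here $\delta=\min_\pm|\Phi(\Phi^{-1}(\alpha)\pm\rho/2)-\alpha|$, and $\Phi$ is the standard normal distribution function.*

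*Proof.* For (a), use Lemma 3(c) with $h(x,z)=\langle\bar x,\bar z\rangle^k$, as in Step 1 of the proof of Theorem 2. Since $\Theta\to\rho$ in probability, the lower limit is at least $(\beta/14)\rho^k(2+m\rho^{2k})^{-1/2}$. This implies the claim.

For (b), take all norms and inner products over the first $d$ coordinates. Let $\theta$ be an independent uniform unit vector, and put $T=\langle\theta,X\rangle\sim N(0,1)$. Let $\theta'=\theta-2TX/|X|^2$ be its reflection. Then $(\theta',X)$ has the same law as $(\theta,X)$, and $\langle\theta',X\rangle=-T$.

Run the estimator on $\langle\theta,\cdot\rangle$ and on $\langle\theta',\cdot\rangle$ with the same scenarios and seed. The two outputs satisfy

$$|\hat v-\hat v'|\le6|T|\max_i|\langle\bar X,Z^i\rangle|/|X|.$$

Consider the event that $|T|\ge1$, $|X|^2\ge d/2$ and $\max_i|\langle\bar X,Z^i\rangle|\le\rho\sqrt{d/2}/6$. Its probability is at least $0.31-8/d-2ne^{-\rho^2d/144}\ge1/4$. On this event $|\hat v-\hat v'|\le\rho|T|$, so $\hat v-\rho T$ and $\hat v'+\rho T$ differ by at least $\rho$.

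The two conditional loss distributions are $N(\pm\rho T,1-\rho^2)$. Hence one of the two coverage errors is at least $\delta$ on this event. The mean squared error, averaged over $\theta$, is therefore at least $\delta^2/8$. ∎

Part (a) covers every control variate learned offline, so the online sampling law itself has to change.

Part (b) covers kernel and nearest-neighbor quantiles. It also covers QRF with splits independent of the responses, which is the honesty condition in Theorems 2 and 3 of Wang et al. (2026). Indeed, a quantile with fixed nonnegative weights is $1$-Lipschitz, and the conformal offset is $2$-Lipschitz. Part (b) does not cover splits chosen from the responses.

We finish by removing the Gaussian assumption. Put $\|B\|=\sup_{|f|\le1}\|Bf(X)\|_2$, and define

$$\kappa(n,m)=\inf\Big\{\frac{\|a\|_2}{\sqrt n}+\frac{\|V\|_2}{\sqrt m}+\|B\|\Big\},$$

where the infimum is over the ingredients of Section 3. This quantity depends only on the market model and the budgets. Let $R_{\rm prob}$ be the minimax root mean square error for the conditional loss probability at a fixed threshold. Shifting $\ell$ shows that it does not depend on the threshold. Let $R_\alpha^N$ be $R_\alpha$ restricted to portfolios with at most $N$ values.

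**Theorem 4.** *Under Assumption 1, for all $n\ge1$, $m\ge0$ and $N\ge2$,*

$$\frac\kappa{25}\le R_{\rm prob}\le\kappa,\qquad\frac{\beta\kappa}{25}-\frac3{2N}\le R_\alpha^N\le(\log_2N+3)\,\kappa.$$

*Proof.* The upper bounds come from Section 3. The lower bounds follow from Lemma 3 by duality.

**Step 1: Upper bounds.** At a fixed threshold, the two sampling errors have norms at most $\|a\|_2/\sqrt n$ and $\|V\|_2/\sqrt m$. The bias has norm at most $\|B\|$. Thus $R_{\rm prob}\le\kappa$.

For VaR we use the Rademacher–Menshov argument. Sort the values of $\ell$ and group them into dyadic blocks on $\lceil\log_2N\rceil+1$ levels. Let $U_1,U_2,\dots$ be the preimages of the blocks on one level. Averaging $\|B\sum_i\pm\mathbf 1_{U_i}\|_2^2$ over random signs gives

$$\sum_i\|B\mathbf 1_{U_i}\|_2^2\le\|B\|^2.$$

Each set $\{\ell\le y\}$ is a disjoint union of at most one such preimage per level. Hence $\|B^*\|_2\le(\log_2N+2)\|B\|$, and Lemma 2 applies.

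**Step 2: A bounded functional.** Let $M$ be the supremum of $|\mathbb Eh(X,Z)|/S$ over test kernels. By Lemma 3 and $14\sqrt3<25$, it suffices to prove $\kappa\le\sqrt3M$.

Identify the scenario space with $[0,1]$ by a Borel isomorphism. Let $\mathcal T$ be the space of finite sums $h(x,z)=\sum_j\phi_j(x)f_j(z)$ with $\phi_j\in L^2(P)$ and $f_j\in C[0,1]$. Give it the norm $\|h\|_\wedge=\inf\sum_j\|\phi_j\|_2\|f_j\|_\infty$.

Take a representation with $\|f_j\|_\infty=1$, and put $p_j=\|\phi_j\|_2/\sum_i\|\phi_i\|_2$. Then $\chi=(\sqrt{p_j}f_j)_j$ and $\phi=(\phi_j/\sqrt{p_j})_j$ exhibit $h$ as a test kernel with $\mathbb E|\phi(X)|^2=(\sum_j\|\phi_j\|_2)^2$. Therefore

$$|\mathbb Eh(X,Z)|\le\sqrt3M\max\big\{\|h\|_\wedge,\ \sqrt n\,\|h\|_{C([0,1];L^2(P))},\ \sqrt m\,\|h\|_{L^2(P;C[0,1])}\big\}.$$

Embed $\mathcal T$ diagonally in the product of these three spaces, omitting the third if $m=0$. The Hahn–Banach theorem splits $h\mapsto\mathbb Eh(X,Z)$ as $\Lambda_0+\Lambda_1+\Lambda_2$, with dual norms satisfying

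$$\|\Lambda_0\|+\|\Lambda_1\|/\sqrt n+\|\Lambda_2\|/\sqrt m\le\sqrt3M.$$

**Step 3: Recovering the estimator.** We use the standard descriptions of the duals of vector-valued function spaces (Cembranos and Mendoza, 1997, Chapter 1).

The functional $\Lambda_1$ is an $L^2(P)$-valued measure of variation $\|\Lambda_1\|$. By the Radon–Nikodym property of Hilbert space, it has the form $a(\cdot,z)q(dz)$, with $q$ a probability measure and $\|a\|_2=\|\Lambda_1\|$.

The functional $\Lambda_2$ is a signed kernel whose total variation has $L^2(P)$ norm $\|\Lambda_2\|$. Draw $Z'$ from its normalized absolute value, and let $V$ be its total variation times its sign at $Z'$. Then $\|V\|_2=\|\Lambda_2\|$.

The remaining kernel $B$ represents $\Lambda_0$, so $\|Bf\|_2\le\|\Lambda_0\|$ for continuous $f$ with $|f|\le1$. Any Borel $f$ with $|f|\le1$ is a limit of such functions in $L^1$ of the finite measure $\mathbb E|B|(X,\cdot)$. Passing to an almost surely convergent subsequence and using Fatou's lemma gives $\|B\|\le\|\Lambda_0\|$. Hence $\kappa\le\sqrt3M$. ∎

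Theorem 4 applies to path-dependent state variables, stochastic volatility and jumps, provided the transitions are atomless. Within the stated factors, no adaptive procedure improves on splitting $K$ into an offline part, an online part and a neglected part.

## 6. Numerical Illustration

We evaluate (2) at the monitoring times of Wang et al. (2026), namely $u=1/252$ and $\tau=1/52$. These give $\rho\approx0.454$. The entries below are asymptotic error exponents divided by $k$, so larger is better. They are values of the formula, not simulation results.

| $(\log m)/k$ | Offline only | Online only | Optimal combination |
|---|---|---|---|
| 0 | 0.789 | 0 | 0.789 |
| 1.000 | 0.789 | 0.500 | 0.866 |
| 1.578 | 0.789 | 0.789 | 0.979 |
| 2.000 | 0.789 | 1.000 | 1.093 |
| 2.744 | 0.789 | 1.372 | 1.372 |

In the third row, either budget alone achieves the same error $\varepsilon$. Together they achieve about $\varepsilon^{1.24}$, and no procedure has a better exponent. The last row is the phase transition, beyond which plain online Monte Carlo has the optimal exponent.

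## 7. Conclusion

For high-dimensional Gaussian risk factors, the trade-off between offline effort, online effort and conditional reliability is given by the exponent $\mathcal E_\rho$. Stress extrapolation attains it, and no adaptive procedure does better.

These results are worst-case over portfolios and mean-square over market states, so a structured portfolio may be easier. Three questions remain open: the exact power of $k$ in Theorem 3, the regime in which $\log n$ is proportional to $d$, and the need for the factor $\log_2N$ in Theorem 4.
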